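# ON THE KANTOROVICH CONSTANT OF STEFFENSEN'S METHOD IN THE MAXIMUM NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the best Kantorovich-type condition $M\eta\le h$ for Steffensen's method depends on the dimension of $\mathbb R^k$, taken with the maximum norm. The increments are assumed to be at most $\alpha$ times the scaled residual, with $\alpha>0$ fixed and $k\to\infty$. For the forward difference matrix, the best constant is $(1+o(1))\ln k/(\alpha k)$. For the usual componentwise divided difference, it has exact order $\sqrt{\ln\ln k}/(\alpha k)$. Sharpness is shown by smooth systems on which Steffensen's method cycles from an open set of starting points, while Newton's method converges from every point.

**MSC 2020.** 65H10, 65J15, 65D25, 46G05.

**Key words.** Steffensen's method, Newton's method, semilocal convergence, divided difference, maximum norm, Newton–Kantorovich hypothesis.

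## 1. INTRODUCTION

We consider the numerical solution of a system

$$F(x)=0, \tag{1}$$

where $F$ is a differentiable map from a convex set $\mathcal D\subseteq\mathbb R^k$ into $\mathbb R^k$. Vectors carry the maximum norm, and linear and bilinear maps carry the induced norms. In particular, $\|\phi'\|=\sum_j|\partial_j\phi|$ for a scalar function $\phi$.

Steffensen's method (SM) is the iteration

$$x_{n+1}=x_n-A(x_n)^{-1}F(x_n)\quad(n\ge0),\qquad A(x)=[x,g(x);F], \tag{2}$$

where classically $g(x)=x+F(x)$. The choice $g(x)=x$ gives Newton's method (NM). There are two standard ways to form $A(x)$ from $k+1$ values of $F$ [10]. Put

$$\Delta_jF(z,t)=\int_0^1\partial_jF(z+ste_j)\,ds,$$

which equals $(F(z+te_j)-F(z))/t$ for $t\ne0$. For $w\in\mathbb R^k$, let $p_j=\sum_{i<j}w_ie_i$. The *parallel* and *sequential* quotients have the columns

$$[x,x+w;F]_P\,e_j=\Delta_jF(x,w_j), \tag{3}$$

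$$[x,x+w;F]_S\,e_j=\Delta_jF(x+p_j,w_j). \tag{4}$$

We call the points at which a quotient evaluates $F$ its *nodes*.

Semilocal results for (SM) can be found in [1], [3], [11]. Argyros and Hilout [2] study it with $\Gamma=F'(x_0)^{-1}$ under hypotheses that include, for $x,y\in\mathcal D$,

$$\|\Gamma F(x_0)\|\le\eta,\qquad \|\Gamma(F'(x)-F'(y))\|\le M\|x-y\|,\qquad \|x-g(x)\|\le\alpha\|\Gamma F(x)\|, \tag{5}$$

$$\|\Gamma(A(x)-F'(x))\|\le M_1\|x-g(x)\|. \tag{6}$$

For systems they propose the matrix (3) with $w=F(x)$ [2, Remark 2.4(e)]. Once the matrix is specified, (6) follows from (5), with a ratio $M_1/M$ that may depend on $k$. The familiar column-by-column estimate (see [4, Lemma 4.2.1]) gives the ratio $k/2$ for (3), and the same reasoning gives $k$ for (4). The resulting criteria require $M\eta=O(1/(\alpha k))$, whereas (NM) needs only $M\eta\le1/2$.

We show that these criteria can be improved by unbounded factors, and we find the limit of the improvement. Let $\Lambda(k)$ be the best ratio $M_1/M$, and let $h(k,\alpha)$ be the best bound on $M\eta$ that guarantees convergence under (5) (see Definition 2.1). For fixed $\alpha>0$ and $k\to\infty$, we prove

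$$\Lambda_P(k)\sim\frac{k}{2\ln k},\qquad h_P(k,\alpha)\sim\frac{\ln k}{\alpha k}, \tag{7}$$

$$\Lambda_S(k)\asymp\frac{k}{\sqrt{\ln\ln k}},\qquad h_S(k,\alpha)\asymp\frac{\sqrt{\ln\ln k}}{\alpha k}. \tag{8}$$

It is known that replacing the integral mean of $F'$ by (4) can lower the local order of some methods [5]. The work closest to our proofs, however, concerns smooth functions on $c_0$. Wells [13] showed that no nonzero function on $c_0$ with uniformly continuous derivative has bounded support. Hájek [6] showed that functions with uniformly continuous derivative on the ball of $c_0$ are weakly sequentially continuous (see also [7]). Our upper bounds for $\Lambda_P$ and $\Lambda_S$ are quantitative finite-dimensional forms of Hájek's theorem, for the unit vector basis and the summing basis.

The idea of moving a geometrically shrinking set of coordinates, and the logarithmic scale that it produces, go back to that work. The same idea appears in the lower bound of Samakhoana and Grimmer [12] for convex smoothings of the maximum. Our examples start from the log-sum-exp smoothing [9]. To our knowledge, the constant in (7), which concerns nonconvex functions, and the rates in (8) are new.

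Section 2 contains the convergence analysis. Section 3 contains the examples that show its sharpness. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, $\mathbf 1=(1,\dots,1)^T$, and $\overline U(x,r)$ is a closed ball.

## 2. SEMILOCAL CONVERGENCE ANALYSIS OF (SM)

**DEFINITION 2.1.** Fix one of the quotients (3), (4). We indicate the choice by a subscript $P$ or $S$ when necessary.

(a) $\Lambda(k)$ is the least constant such that

$$\|[x,x+w;F]-F'(x)\|\le\Lambda(k)\,M\,\|w\|$$

whenever $F'$ is $M$-Lipschitz on $\overline U(x,\|w\|)$.

(b) A triple $(F,g,x_0)$ is *admissible* with constants $M,\eta,\alpha>0$ if $g$ is continuous, $\Gamma$ exists, (5) holds, and $\overline U(x_0,(5+\alpha)\eta)\subseteq\mathcal D$.

(c) $h(k,\alpha)$ is the supremum of the numbers $h$ such that (SM) is well defined and converges to a solution of (1) for every admissible triple with this $\alpha$ and with $M\eta\le h$.

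Our examples have $\mathcal D=\mathbb R^k$, so a larger radius in (b) would not change (7) or (8).

For a cube $K\ni0$, let $\mathcal C(K)$ be the set of scalar functions $\phi$ on $K$ with $1$-Lipschitz derivative, $\phi(0)=0$ and $\phi'(0)=0$. Both quotients act row by row and are exact on affine maps. By translation and scaling, with $Q=[-1,1]^k$,

$$\Lambda(k)=\sup\{\|[0,w;\phi]\|:\ \phi\in\mathcal C(Q),\ \|w\|=1\}. \tag{9}$$

We first describe a random point at which all such functions have small mean. Fix a smooth probability density $\rho_0$ with compact support in $(0,1)$. For $r\ge16$, put

$$\delta=r^{-1/4},\qquad \rho(s)=\delta^{-1}\rho_0((1-s)/\delta).$$

Let $\xi,\tau_1,\dots,\tau_m$ be independent, where $\xi$ has density $\rho$ and $\mathbb P(\tau_j>t)=e^{-rt}$. Define $Z\in[0,1]^m$ by $Z_j=\min\{\xi\tau_j,1\}$.

**LEMMA 2.2.** *For all $m\ge1$, $r\ge16$ and $\phi\in\mathcal C([0,1]^m)$,*

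$$|\mathbb E\,\phi(Z)|\le\frac{1+C\delta}{4r}.$$

*Proof.* We may assume that $\phi$ is smooth, with $\|\phi''\|\le1$. Indeed, let $U$ have a smooth density with compact support in $(0,1)^m$. The functions $\mathbb E\,\phi((1-\varepsilon)y+\varepsilon U)$, less their affine Taylor parts at $0$, are smooth members of the class and tend uniformly to $\phi$ as $\varepsilon\to0$.

Let $T_t=(\min\{\tau_j,t\})_j$ and $\dot T_t=(1_{\{\tau_j>t\}})_j$. For $0<s\le1$ and $0\le t\le1/s$, put $V(s,t)=\mathbb E\,\phi(sT_t)$. Write $T_t^j$ for $T_t$ with $\tau_j$ replaced by $+\infty$. By independence,

$$V_t=s\,\mathbb E\,\phi'(sT_t)\dot T_t=se^{-rt}\sum_j\mathbb E\,\partial_j\phi(sT_t^j).$$

Differentiating again, with $\phi''$ always evaluated at $sT_t$, we obtain

$$\begin{aligned}
V_{tt}+rV_t&=s^2\,\mathbb E\,\phi''(\dot T_t,\dot T_t),\\
sV_{st}-V_t&=s^2\,\mathbb E\,\phi''(\dot T_t,T_t),\\
V_{ss}&=\mathbb E\,\phi''(T_t,T_t).
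\end{aligned} \tag{10}$$

Since $V(s,0)=V_t(s,0)=0$, the first identity gives

$$|V_{tt}+rV_t|\le1,\qquad |V_t|\le\frac1r,\qquad |V|\le\frac tr. \tag{11}$$

To gain a factor of four, we use $v=2\dot T_t-T_t/t$. Its $j$th coordinate equals $1$ if $\tau_j>t$, and lies in $[-1,0]$ otherwise. Thus $|\phi''(v,v)|\le1$, and (10) yields

$$\Big|4(V_{tt}+rV_t)-\frac4t(sV_{st}-V_t)+\frac{s^2}{t^2}V_{ss}\Big|\le1. \tag{12}$$

Let $W(t)=\int\rho(s)V(s,t)\,ds$ for $0\le t\le1$. Multiply (12) by $\rho$, integrate by parts in $s$, and use (11). For $t>0$ we get

$$4|W''+rW'|\le1+\frac4t\Big|\int(2\rho+s\rho')V_t\,ds\Big|+\frac1{t^2}\Big|\int(s^2\rho)''V\,ds\Big|\le1+\frac{C}{rt\delta^2}.$$

For $t\ge\delta$, the last expression is at most $1+C\delta$. For $t\le\delta$, we have $|W''+rW'|\le1$ by (11). Integration over $[0,1]$ gives $|W'(1)+rW(1)|\le\frac14+C\delta$. Since $|W'(1)|\le1/r\le\delta$, it follows that

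$$|W(1)|\le\frac{1+C\delta}{4r}.$$

Finally, $\mathbb E\,\phi(Z)=\int\rho(s)V(s,1/s)\,ds$. By (11), $|V(s,1/s)-V(s,1)|\le2\delta/r$ on the support of $\rho$, and the lemma follows. $\square$

Next we apply Lemma 2.2 starting from $0$ and from a random unit vector. The two random points so obtained have almost the same distribution.

**LEMMA 2.3.** *For all $m\ge2$ and $\phi\in\mathcal C([0,1]^m)$,*

$$\Big|\frac1m\sum_{i=1}^m\phi(e_i)\Big|\le\frac{1+C(\ln m)^{-1/4}}{2\ln m}. \tag{13}$$

*Proof.* On the cube we have $|\phi|\le1/2$ and $\|\phi'\|\le1$, so we may assume that $m$ is large. Put $\ell=\ln m$ and $r=\ell-2\ell^{3/4}$. Let $\varepsilon_1,\dots,\varepsilon_m\in\{0,1\}$ have mean $1/\ell$ and be independent of each other and of $\xi,\tau_1,\dots,\tau_m$. Define $Y_j=\varepsilon_jZ_j$, and let $Y^i$ be $Y$ with its $i$th coordinate replaced by $1$.

Conditioning on the $\varepsilon_j$ and applying Lemma 2.2, we get

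$$|\mathbb E\,\phi(Y)|\le\frac{1+C\delta}{4r}. \tag{14}$$

Let $\Pi$ be the coordinate projection onto $\{j\ne i:\varepsilon_j=1\}$. The function

$$y\mapsto\phi(e_i+\Pi y)-\phi(e_i)-\phi'(e_i)\Pi y$$

also belongs to $\mathcal C([0,1]^m)$. Since $0\le\mathbb E\,Y_j\le1/(\ell r)$, Lemma 2.2 gives

$$|\mathbb E\,\phi(Y^i)-\phi(e_i)|\le\frac{1+C\delta}{4r}+\frac1{\ell r}. \tag{15}$$

Now condition on $\xi$, and denote the conditional mean by $\mathbb E_\xi$. The $Y_j$ are then independent, and each equals $1$ with probability $\pi=\ell^{-1}e^{-r/\xi}$. We have

$$\frac r\xi\le r(1+\delta+2\delta^2)\le\ell-\ell^{3/4}+2\ell^{1/2},$$

so $m\pi\ge\ell^4$ for large $m$. The number $N=\#\{j:Y_j=1\}$ is binomial with mean $m\pi$, and $\mathbb E_\xi\phi(Y^i)=\pi^{-1}\mathbb E_\xi[\phi(Y)1_{\{Y_i=1\}}]$. Hence

$$\Big|\frac1m\sum_i\mathbb E_\xi\phi(Y^i)-\mathbb E_\xi\phi(Y)\Big|=\Big|\mathbb E_\xi\Big[\phi(Y)\Big(\frac N{m\pi}-1\Big)\Big]\Big|\le\frac1{2\sqrt{m\pi}}\le\frac1{2\ell^2}. \tag{16}$$

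Averaging (16) over $\xi$ and combining it with (14) and (15), we obtain (13). $\square$

**LEMMA 2.4.** *Let $k\ge16$, $\phi\in\mathcal C(Q)$ and $w,t\in Q$, and put $p_j=\sum_{i<j}w_ie_i$. Then*

$$\sum_{j=1}^k|\phi(p_j+t_je_j)-\phi(p_j)|\le\frac{Ck}{\ln\ln k}. \tag{17}$$

*Proof.* Let $z\in Q$, and let $u_1,\dots,u_N$ $(N\ge2)$ have disjoint supports, with $z+u_i\in Q$. We claim that

$$\frac1N\sum_{i=1}^N|\phi(z+u_i)-\phi(z)|\le\frac C{\ln N}. \tag{18}$$

Indeed, $\sum_i|\phi'(z)u_i|\le2$, and

$$f(y)=\frac14\Big(\phi\big(z+\sum_iy_iu_i\big)-\phi(z)-\sum_iy_i\phi'(z)u_i\Big)$$

belongs to $\mathcal C([0,1]^N)$. Apply Lemma 2.3 separately to the coordinates with $f(e_i)\ge0$ and to those with $f(e_i)<0$. A group with only one element contributes at most $1/2$. This gives $\sum_i|f(e_i)|\le CN/\ln N$, and hence (18).

Now let $N$ be the largest integer with $N^N\le k$. Then $N\ge2$ and $\ln N\ge c\ln\ln k$. By adding at most $k$ dummy variables, we may assume that $N^N$ divides $k$.

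For $0\le l\le N$, divide $\{1,\dots,k\}$ into consecutive blocks of length $N^l$. Let $j_l$ be the first index of the block of length $N^l$ that contains $j$. Put $z_j=p_j+t_je_j$ and

$$z_{j,l}=z_j-(p_{j_{l-1}}-p_{j_l})=p_{j_l}+(z_j-p_{j_{l-1}})\qquad(1\le l\le N).$$

This point arises from $z_j$ by setting the coordinates in $[j_l,j_{l-1})$ to zero, so it lies in $Q$. For fixed $j$ these $N$ intervals are disjoint, and (18) gives

$$\frac1N\sum_{l=1}^N|\phi(z_{j,l})-\phi(z_j)|\le\frac C{\ln N}. \tag{19}$$

Next fix $l$, a block of length $N^l$, and a residue class modulo $N^{l-1}$. The $N$ indices $j$ in this block and class share the same $p_{j_l}$. Their vectors $z_j-p_{j_{l-1}}$ are supported in different blocks of length $N^{l-1}$. Applying (18) and summing over blocks and classes, we get

$$\sum_j|\phi(z_{j,l})-\phi(p_{j_l})|\le\frac{Ck}{\ln N}. \tag{20}$$

Put $a_j=N^{-1}\sum_{l=1}^N\phi(p_{j_l})$. By (19) and (20),

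$$\sum_j|\phi(p_j+t_je_j)-a_j|\le\frac{Ck}{\ln N}.$$

The numbers $a_j$ do not depend on $t$. Using this estimate once for $t$ and once for $0$ proves (17). $\square$

We can now prove the semilocal convergence theorem.

**THEOREM 2.5.** *For $k\ge16$,*

$$\Lambda_P(k)\le\big(1+C(\ln k)^{-1/4}\big)\frac k{2\ln k},\qquad \Lambda_S(k)\le\frac{Ck}{\sqrt{\ln\ln k}}. \tag{21}$$

*Moreover, fix either quotient, write $\Lambda=\Lambda(k)$, and let $(F,g,x_0)$ be admissible with*

$$(2\alpha\Lambda+8)\,M\eta\le1. \tag{22}$$

*Then (SM) is well defined, stays in $\overline U(x_0,3\eta)$, and converges to a solution $x^\star$ of (1). With $q=2(\alpha\Lambda+1)M\eta<1$,*

$$\|x_n-x^\star\|\le\frac{2\eta\,q^{2^n-1}}{1-q^{2^n}}\qquad(n\ge0). \tag{23}$$

*Proof.* Let $\phi$ and $w$ be as in (9).

*The parallel quotient.* We may assume that $k$ is large. Put $\ell=\ln k$. Since $|\Delta_j\phi(0,w_j)|\le|w_j|/2$, the indices with $|w_j|\le\ell^{-2}$ contribute at most $k/\ell^2$ to $\|[0,w;\phi]_P\|$.

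Divide the other indices into at most $C\ell\ln\ell$ classes, so that within each class $\phi(w_je_j)$ has one sign and $b/(1+1/\ell)<|w_j|\le b$ for some $b\le1$. The classes with fewer than $k/\ell^4$ elements together contribute at most $Ck/\ell^2$.

For a class $I$ with $m\ge k/\ell^4$ elements, apply Lemma 2.3 to $y\mapsto b^{-2}\phi(\sum_{j\in I}y_jw_je_j)$. Since $\ln m\ge\ell-4\ln\ell$, we get

$$\sum_{j\in I}\frac{|\phi(w_je_j)|}{|w_j|}\le\big(1+C\ell^{-1/4}\big)\frac m{2\ell}.$$

Summing over the classes proves the first estimate in (21).

*The sequential quotient.* Put $\theta=(\ln\ln k)^{-1/2}\le1$. Let $t_j=w_j$ if $|w_j|\ge\theta$, and $t_j=\theta$ otherwise. Then

$$|\Delta_j\phi(p_j,w_j)-\Delta_j\phi(p_j,t_j)|\le\tfrac12|w_j-t_j|\le\theta.$$

Since $|t_j|\ge\theta$, Lemma 2.4 gives

$$\|[0,w;\phi]_S\|\le k\theta+\frac{Ck}{\theta\ln\ln k},$$

which is the second estimate in (21).

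*Convergence.* Put $r_n=\|\Gamma F(x_n)\|$. We show by induction that

$$\|x_n-x_0\|\le3\eta,\qquad r_n\le q^{2^n-1}\eta. \tag{24}$$

This holds for $n=0$. Assume it for $n$. Then $\overline U(x_n,\alpha r_n)\subseteq\mathcal D$, and Definition 2.1(a), applied to $\Gamma F$, gives

$$\|\Gamma(A(x_n)-F'(x_n))\|\le\alpha\Lambda Mr_n.$$

Hence $\|I-\Gamma A(x_n)\|\le(3+\alpha\Lambda)M\eta\le1/2$. By the Banach lemma, $x_{n+1}$ exists and $\|x_{n+1}-x_n\|\le2r_n$. In particular, $R:=\|x_{n+1}-x_0\|\le5\eta$. Taylor's formula at $x_n$ gives

$$r_{n+1}\le\alpha\Lambda Mr_n\cdot2r_n+\frac M2(2r_n)^2=\frac q\eta\,r_n^2.$$

Taylor's formula at $x_0$, together with $M\eta\le1/8$, gives

$$R\le r_0+r_{n+1}+\frac M2R^2\le2\eta+\frac5{16}R,$$

so $R\le3\eta$. This completes the induction. Summing the steps shows that $\{x_n\}$ converges and satisfies (23), and $F(x^\star)=0$ by (24). $\square$

**REMARK 2.6.** (a) The last part of the proof is a standard argument of Kantorovich type [8], [10]. We give it directly because [2, Theorem 2.3] assumes the secant equation, which (3) need not satisfy, and because its proof estimates the first step as if $A(x_0)=F'(x_0)$.

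(b) The norm matters. In the $\ell_p$ norm with $1\le p\le2$, the error of (3) on a vector $v$ is at most $\frac M2\sum_j|w_jv_j|\le\frac M2\|w\|_p\|v\|_p$, so no dimensional factor occurs.

(c) The structure of $F$ also matters. If $F$ is a sum of maps of one variable each, as in the boundary value problem of [2, Example 3.1], then both quotients equal $\int_0^1F'(x+sw)\,ds$, and one may take $M_1=M/2$.

## 3. EXAMPLES

Fix a nondecreasing $C^\infty$ function $\vartheta$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. The next lemma turns a scalar function with a large difference quotient into a system on which (SM) fails.

**LEMMA 3.1.** *Fix either quotient. Let $w\in(0,1]^k$, and let $\phi\in C^\infty(\mathbb R^k)$ be constant near each node of $[0,w;\phi]$. Assume that*

$$\phi(0)=0,\qquad \|\phi''\|\le1,\qquad |\phi|+\|\phi'\|\le\varepsilon,\qquad \sigma:=[0,w;\phi]\mathbf 1>0.$$

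*Then for every $\alpha>0$ there is an admissible triple with $F\in C^\infty(\mathbb R^k,\mathbb R^k)$, $F(0)=0$ and $g(x)=x+F(x)$, such that*

$$M\eta\le\frac{1+C\varepsilon(1+\alpha)^2}{2\alpha\sigma},\qquad \sup_{\mathbb R^k}\|\Gamma F'-I\|\le\frac{C\varepsilon(1+\alpha)}\sigma. \tag{25}$$

*From every starting point in a neighbourhood of $x_0$, (SM) reaches a cycle of exact period two after at most one step.*

*Proof.* Put $\eta=1/\alpha$, $x_0=\eta\mathbf 1$ and $D=\alpha\operatorname{diag}(w)$. Define

$$\psi(y)=\vartheta(\alpha y_1)\,\phi(y-x_0)-\vartheta(-\alpha y_1)\,\phi(-y-x_0),\qquad F(y)=D\Big(y-\frac{\psi(y)}{2\sigma}\mathbf 1\Big).$$

The two terms of $\psi$ have disjoint supports. Therefore

$$\|\psi'\|\le C\varepsilon(1+\alpha),\qquad \|\psi''\|\le1+C\varepsilon(1+\alpha)^2.$$

Near $x_0$ we have $F(y)=Dy$. Hence $\Gamma=D^{-1}$, $F(x_0)=w$ and $\|\Gamma F(x_0)\|=\eta$. Also $\|y-g(y)\|=\|F(y)\|\le\alpha\|\Gamma F(y)\|$ for all $y$. This proves admissibility and (25).

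Let $d=[0,w;\phi]$, and let $y$ be close to $x_0$. Each node $z$ of $[y,g(y);\psi]$ has $z_1>2\eta/3$, so $\psi(z)=\phi(z-x_0)$. Moreover, $z-x_0$ is close to the corresponding node of $d$. By local constancy, the row $d(y)=[y,g(y);\psi]$ has the entries

$$d_j(y)=\frac{d_jw_j}{\alpha w_jy_j}=\frac{d_j}{\alpha y_j}.$$

Thus $d(y)y=\sigma\eta$, and the number $a(y)=d(y)\mathbf 1/(2\sigma)$ is close to $1/2$. In particular, $\Gamma A(y)=I-\mathbf 1d(y)/(2\sigma)$ is invertible. The next iterate $y_+$ satisfies

$$\Gamma A(y)\,y_+=\Gamma A(y)\,y-y=-\frac{x_0}2,\qquad\text{so}\qquad y_+=-\frac{x_0}{2(1-a(y))}.$$

Hence $y_+$ lies on the line $\mathbb Rx_0$, close to $-x_0$.

For $t$ near $1$ we have $a(tx_0)=1/(2t)$. The maps $F$ and $g$ are odd, and so is the iteration map. It therefore acts by

$$\pm tx_0\longmapsto\mp\frac t{2t-1}\,x_0.$$

Since $t\mapsto t/(2t-1)$ is an involution fixing $1$, all these points have exact period two. $\square$

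Both examples use the function $L(y)=\beta^{-1}\ln\sum_je^{\beta y_j}$ with $\beta>0$. Its gradient is a probability vector, and $L''(u,v)$ is $\beta$ times the covariance of $u$ and $v$ under that probability. Consequently,

$$L(y)\ge\max_jy_j,\qquad \|L'\|=1,\qquad \|L''\|\le\beta. \tag{26}$$

**EXAMPLE 3.2 (the parallel quotient).** The function $L$ alone yields only half of the constant in (13). We recover the other half by adding a nonconvex term in the region where $L$ is almost affine.

Let $k$ be large, and put $\ell=\ln k$, $\beta=2\ell$ and $\nu=\ell^{-1/2}$. Define

$$b_i(y)=y_i-\frac1\beta\ln\sum_{j\ne i}e^{\beta y_j},\qquad \chi(t)=\int_{-\infty}^t\vartheta\Big(\frac s\nu-1\Big)\,ds,$$

$$H(y)=L(y)-\frac12+\sum_{i=1}^k\chi(b_i(y)).$$

The function $\chi$ vanishes for $t\le\nu$, and it satisfies $0\le\chi'\le1$, $|\chi''|\le C/\nu$ and $\chi(t)\ge t-2\nu$. Since $L(0)=1/2$, $b_i(0)\le0$, $L(e_i)\ge1$ and $b_i(e_i)\ge1/2$, we have

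$$H(0)=0,\qquad H(e_i)\ge1-2\nu. \tag{27}$$

At any point, at most one $b_i$ is positive, so $\|H'\|\le3$. If all $b_i\le\nu$, then $H''=L''$. If $b_i>\nu$, then the probability vector $L'$ has mass at most $e^{-\beta\nu}$ outside the index $i$. In that case

$$\|L''\|\le4\beta e^{-\beta\nu}\le\frac4\nu,\qquad \|(\chi\circ b_i)''\|\le\beta+\frac C\nu.$$

Thus $\|H''\|\le\beta+C/\nu$ everywhere.

We now flatten $H$ near the nodes. Let

$$G(t)=\int_{-\infty}^t\vartheta\Big(\frac s\nu\Big)\,\vartheta\Big(\frac{1-2\nu-s}\nu\Big)\,ds.$$

Then $0\le G'\le1$ and $|G''|\le C/\nu$. Also $G=0$ for $t\le\nu/3$, and for $t\ge1-7\nu/3$ the function $G$ equals a constant in $[1-4\nu,1]$. Hence

$$\|(G\circ H)''\|\le K:=2\ell+C\sqrt\ell.$$

By (27), the function $\phi=(G\circ H)/K$ is constant near $0$ and near each $e_i$. It satisfies the hypotheses of Lemma 3.1 for the quotient (3), with

$$w=\mathbf 1,\qquad \varepsilon\le\frac C{\ln k},\qquad \sigma\ge\big(1-C(\ln k)^{-1/2}\big)\frac k{2\ln k}. \tag{28}$$

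**EXAMPLE 3.3 (the sequential quotient).** A node of (4) can be recognized by binary search from about $\log_2k$ coordinates. We therefore need to smooth a maximum of only that many terms.

Let $k\ge16$, and choose $m=2^n$ with $2m\le k<4m$. Put $\beta=8\ln n$ and $\theta=\beta^{-1/2}\le1/2$.

For $a\in\{1,\dots,m\}$, consider the $n$ dyadic subintervals of $\{1,\dots,m\}$ of length at least $2$ that contain $a$. Let $B_a$ consist of the last elements of their left halves. Then $B_a\subseteq\{1,\dots,m-1\}$ has $n$ elements. If $a<a'$, the smallest dyadic interval containing both gives an index $b\in B_a\cap B_{a'}$ with $a\le b<a'$.

Define

$$u_{ab}(y)=\begin{cases}y_{2b}&\text{if } b\ge a,\\ 1-y_{2b}&\text{if } b<a,\end{cases}\qquad \mu_a(y)=\frac1\beta\ln\sum_{b\in B_a}e^{\beta u_{ab}(y)},$$

$$\Phi(y)=\theta^2\sum_{a=1}^m\vartheta\big(2-8\mu_a(y)\big)\,\vartheta\Big(\frac{y_{2a-1}}\theta\Big).$$

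For $a<a'$ and $b$ as above, $\mu_a+\mu_{a'}\ge u_{ab}+u_{a'b}=1$. The $a$th term of $\Phi$ is supported in $\{\mu_a\le1/4\}$, so the terms have disjoint supports. By (26),

$$|\Phi|\le\theta^2,\qquad \|\Phi'\|\le C\theta,\qquad \|\Phi''\|\le C\big(\theta^2(\beta+1)+\theta+1\big)\le C_1,$$

where $C_1$ is an absolute constant.

Let $w_j=\theta$ for odd $j$, and $w_j=1$ for even $j$. At the nodes $p_{2a-1}$ and $p_{2a}$ $(1\le a\le m)$, all $u_{ab}$ with $b\in B_a$ vanish, so $\mu_a=1/8$. Therefore $\Phi=0$ near $p_{2a-1}$, and $\Phi=\theta^2$ near $p_{2a}$. Since $\Phi$ does not depend on $y_j$ for $j\ge2m$, it also equals $\theta^2$ near all later nodes. Hence

$$[0,w;\Phi]_S\mathbf 1=m\theta-(m-1)\theta^2\ge\frac{m\theta}2\ge\frac{k\theta}8.$$

Thus $\phi=\Phi/C_1$ satisfies the hypotheses of Lemma 3.1 for the quotient (4), with

$$\|w\|=1,\qquad \varepsilon\le\frac C{\sqrt{\ln\ln k}},\qquad \sigma\ge\frac{ck}{\sqrt{\ln\ln k}}. \tag{29}$$

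These examples match the bounds of Theorem 2.5.

**THEOREM 3.4.** *Let $\mathbb R^k$ carry the maximum norm, and fix $\alpha>0$. As $k\to\infty$,*

$$\Lambda_P(k)=\big(1+O((\ln k)^{-1/4})\big)\frac k{2\ln k},\qquad h_P(k,\alpha)=\big(1+O_\alpha((\ln k)^{-1/4})\big)\frac{\ln k}{\alpha k}.$$

*For all $k\ge k_0(\alpha)$,*

$$\frac{ck}{\sqrt{\ln\ln k}}\le\Lambda_S(k)\le\frac{Ck}{\sqrt{\ln\ln k}},\qquad \frac{c\sqrt{\ln\ln k}}{\alpha k}\le h_S(k,\alpha)\le\frac{C\sqrt{\ln\ln k}}{\alpha k}.$$

*For such $k$, the upper bounds on $h_P$ and $h_S$ are witnessed by $C^\infty$ systems on $\mathbb R^k$ with $g(x)=x+F(x)$. Each of these systems has exactly one solution, and (NM) converges to it from every point, while (SM) cycles from every point near $x_0$.*

*Proof.* The upper bounds on $\Lambda$ are (21). By (9), we have $\Lambda\ge\sigma$ in each example, so (28) and (29) give the lower bounds. Theorem 2.5 and Lemma 3.1 yield

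$$\frac1{2\alpha\Lambda(k)+8}\le h(k,\alpha)\le\frac{1+C\varepsilon(1+\alpha)^2}{2\alpha\sigma}. \tag{30}$$

Inserting (21), (28) and (29) proves the assertions about $h$.

For large $k$, (25) gives $\|\Gamma F'-I\|\le1/5$ on $\mathbb R^k$. Since $F(0)=0$, we have $\|\Gamma F(y)-y\|\le\|y\|/5$, so $0$ is the only solution. The Newton iterate $y_+$ of any point $y$ satisfies

$$\|y_+\|\le\|(\Gamma F'(y))^{-1}\|\,\|\Gamma F'(y)y-\Gamma F(y)\|\le\frac54\cdot\frac25\,\|y\|=\frac12\|y\|.$$

Hence (NM) converges from every point. The assertion about (SM) is contained in Lemma 3.1. $\square$

**REMARK 3.5.** (a) For $g(x)=x+\lambda F(x)$ with $\lambda\neq0$, the last condition in (5) holds with $\alpha=|\lambda|\,\|F'(x_0)\|$. The constants in (30) are absolute, so we may let $\alpha=\alpha_k\in(0,1]$ vary with $k$. Then $h_P(k,\alpha_k)$ stays bounded away from zero if and only if $\alpha_k=O(\ln k/k)$. The corresponding condition for $h_S$ is $\alpha_k=O(\sqrt{\ln\ln k}/k)$.

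(b) Example 3.2 shows that the constant $1/2$ in (13) is best possible. Example 3.3, with $t=w$, shows that the order in (17) is best possible. We have not determined an asymptotic constant for $\Lambda_S$ or $h_S$.

## CONCLUSION

In the maximum norm and for fixed $\alpha$, the convergence criterion for (SM) that follows from the column-by-column estimate can be relaxed by a factor of order $\ln k$ for forward differences. For the componentwise divided difference, it can be relaxed by a factor of order $\sqrt{\ln\ln k}$. No criterion of the form $M\eta\le h(k,\alpha)$ under (5) improves on these orders. For forward differences, the leading constant in (22) is also optimal as $k\to\infty$.

## REFERENCES

[1] Amat, S., Busquier, S. and Candela, V.F., *A class of quasi-Newton generalized Steffensen methods on Banach spaces*, J. Comput. Appl. Math., **149** (2002), 397–406.

[2] Argyros, I.K. and Hilout, S., *On the semilocal convergence of Steffensen's method*, Mathematica, **53 (76)** (2011), 97–106.

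[3] Chen, D., *On the convergence of a class of generalized Steffensen's iterative procedures and error analysis*, Int. J. Comput. Math., **31** (1989), 195–203.

[4] Dennis, J.E. and Schnabel, R.B., *Numerical methods for unconstrained optimization and nonlinear equations*, Prentice-Hall, Englewood Cliffs, 1983.

[5] Grau-Sánchez, M., Noguera, M. and Amat, S., *On the approximation of derivatives using divided difference operators preserving the local convergence order of iterative methods*, arXiv:1110.2281 (2011).

[6] Hájek, P., *Smooth functions on $c_0$*, Israel J. Math., **104** (1998), 17–27.

[7] Hájek, P. and Johanis, M., *Smooth analysis in Banach spaces*, De Gruyter, Berlin, 2014.

[8] Kantorovich, L.V. and Akilov, G.P., *Functional analysis*, 2nd ed., Pergamon Press, Oxford, 1982.

[9] Nesterov, Yu., *Smooth minimization of non-smooth functions*, Math. Program., **103** (2005), 127–152.

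[10] Ortega, J.M. and Rheinboldt, W.C., *Iterative solution of nonlinear equations in several variables*, Academic Press, New York, 1970.

[11] Păvăloiu, I., *Sur la méthode de Steffensen pour la résolution des équations opérationnelles non linéaires*, Rev. Roumaine Math. Pures Appl., **13** (1968), 857–861.

[12] Samakhoana, T. and Grimmer, B., *An elementary proof of the near optimality of LogSumExp smoothing*, arXiv:2512.10825 (2025).

[13] Wells, J., *Differentiable functions on $c_0$*, Bull. Amer. Math. Soc., **75** (1969), 117–118.
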